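# Gaussian reduction of sequentially designed nonparametric regression in a general setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response observed at $x\in[0,1]^d$ has density $p(y|f(x))$, and each design point may depend on all earlier observations. The family $p$ is known, smooth and identifiable, with nonsingular Fisher information and finite moments of all log-likelihood derivatives. The function $f$ takes values in a given compact set and lies in a Hölder or Sobolev class of order $\alpha$. We ask how many observations from one family are needed to reproduce, in total variation, every sequential experiment with $n$ observations from another. For $\alpha>d/2$ the answer is asymptotically $n$ times the largest ratio of Fisher informations. In particular, the general model and a Gaussian regression reproduce each other with $o(n)$ additional observations, and with none if $\alpha\ge d^2(d+5)$. For a scalar parameter with a nonnormal score, the bound $d/2$ cannot be lowered. For a scalar parameter and Hölder classes with $d/4<\alpha\le d/2$, the exact local cost is the solution of a Skorokhod embedding problem.

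*Key words and phrases.* Nonparametric regression, sequential design, asymptotic equivalence, Fisher information, Bernoulli factory, Skorokhod embedding.

## 1. Introduction

In the regression model of Efromovich (1996), a response at the point $x$ has density $p(y|f(x))$. He found the sharp minimax mean integrated squared error (MISE) for iid designs. The family $p$ enters only through its Fisher information $I$, and the best design density is proportional to $I^{-1/2}(f(x))$. He asked whether this design remains optimal when each point may be chosen from the preceding data.

For additive noise, Golubev (1992) showed that sequential design does not improve the minimax MISE over a Sobolev ball. Efromovich (2008) showed how to learn the best design for heteroscedastic noise. An information inequality also settles the question for Sobolev ellipsoids in the general model; see Proposition 5.1. That argument is tied to quadratic loss and to ellipsoids. The question behind it is broader: when the design is sequential, is Fisher information all that matters about the family, whatever the procedure and the loss?

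For designs fixed in advance, this is the subject of Le Cam's asymptotic equivalence. Following Brown and Low (1996), Grama and Nussbaum (1998, 2002) reduced the general model to a Gaussian one for equidistant points on an interval and smoothness above $1/2$. Brown and Zhang (1998) proved nonequivalence at smoothness $1/2$. Reiß (2008) and Jirak, Meister and Rohde (2026) treat multivariate regression. These constructions transform a complete sample. They do not apply when one response must be produced before the next design point exists.

For sequential experiments, Greenshtein (1996) studied exact comparison. Hirano and Porter (2023) and Adusumilli (2025) obtained Gaussian limits for finitely many arms under local alternatives, and Li and Simchi-Levi (2026) obtained efficiency bounds for functionals. We know of no global nonparametric comparison that covers arbitrary sequential designs.

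This paper gives one, for families satisfying conditions R1 and R2 below. A *simulator* answers requests for responses from a family $Q$ by taking observations from a family $P$. The *exchange rate* is the least number of $P$-observations per answer for which the total variation error of the whole experiment tends to zero. The results are as follows.

1. For Hölder and Sobolev classes with $\alpha>d/2$, the exchange rate is the largest ratio of Fisher informations. The parameter may be a vector. Hence every family reduces to a Gaussian one, and conversely, with $n+o(n)$ observations. If $\alpha\ge d^2(d+5)$, then $n$ observations suffice.
2. For a scalar parameter and $\alpha\le d/2$, the exchange rate is at least the cost of embedding the score of $Q$ in the score walk of $P$. For Hölder classes with $d/4<\alpha\le d/2$, this bound is exact as the range of $f$ shrinks to a point.
3. For every Hölder class the exchange rate is finite.

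The method combines Le Cam's classical coupling of scores with a rarely used correction. The correction removes the coupling error to any polynomial order, so the errors of many small batches can simply be added. It uses the Bernoulli factory idea of Keane and O'Brien (1994) and Nacu and Peres (2005). Lou, Bresler and Pananjady (2024) give related reductions between single observations.

Section 2 contains the definitions and lower bounds, and Section 3 the main theorem. Rough response functions are treated in Section 4. Examples and extensions follow in Sections 5 and 6, and proofs in Section 7.

## 2. Lower bounds

Let $\Theta\subset\mathbb R^D$ be open and convex. We consider families $P=(P_\theta)$ and $Q=(Q_\theta)$ on standard Borel spaces, with densities $p(y|\theta)$ and $q(z|\theta)$. Throughout, both satisfy the following conditions.

**R1.** The density is positive and infinitely differentiable in $\theta$. For every multi-index $\nu\ne0$ and every $m$, the moment $E_{\theta'}|\partial^\nu\log p(Y|\theta)|^m$ is bounded for $\theta,\theta'$ in compact subsets of $\Theta$.

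**R2.** The Fisher information matrix $I_P(\theta)$ is nonsingular, and $P_\theta\ne P_{\theta'}$ for $\theta\ne\theta'$.

Fix a compact convex set $K\subset\Theta$ with nonempty interior, and fix $\alpha,L>0$. The Hölder class $\mathcal H$ consists of all $f:[0,1]^d\to K$ whose Hölder seminorm of order $\alpha$ is at most $L$. The Sobolev class $\mathcal W$ consists of all continuous $f:[0,1]^d\to K$ whose $W_2^\alpha$ seminorm is at most $L$. We write $\mathcal F$ for either class.

A *procedure* with budget $n$ chooses $X_t\in[0,1]^d$ as a measurable function of the past and of an auxiliary random variable. It then receives a response with law $Q_{f(X_t)}$, for $t=1,\dots,n$. Its *transcript* consists of the auxiliary variable, the points and the responses.

A *simulator* is a randomized algorithm that takes the place of the responses. On receiving $X_t$, it may take $P$-observations at points of its own choice, and it must return an answer before seeing $X_{t+1}$. It knows neither $f$ nor the procedure. Define

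$$\Delta(P,N;Q,n)=\inf\ \sup\ \mathrm{TV}(\text{simulated transcript},\ \text{true transcript}).$$

The infimum is over simulators that never take more than $N$ observations. The supremum is over $f\in\mathcal F$ and all procedures with budget $n$.

Thus every sequential decision rule for $Q$ has a counterpart for $P$. For any loss with values in $[0,1]$, their risks differ by at most the simulation error, uniformly in $f$. The exchange rate is

$$R(P,Q)=\inf\{c:\ \Delta(P,\lfloor cn\rfloor;Q,n)\to0\}.$$

Set

$$c^*=\max_{\theta\in K}\ \max_{v\ne0}\ \frac{v^TI_Q(\theta)v}{v^TI_P(\theta)v}. \tag{2.1}$$

**Theorem 2.1.** *For either class and every $\alpha>0$, $R(P,Q)\ge c^*$.*

A second obstruction appears for rough functions. Let $D=1$, and let $S_P$ and $S_Q$ be the scores at $\theta$. For iid $Y_i$ with law $P_\theta$, put $T_m=\sum_{i\le m}S_P(Y_i)$ and $T_0=0$. Define

$$\kappa(\theta)=\inf\bigl\{E\tau:\ E(T_\tau-t)_+\ge E_\theta(S_Q-t)_+\ \text{for all real }t\bigr\}, \tag{2.2}$$

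where $\tau\ge0$ is a randomized stopping time with finite mean. The constraint says that $T_\tau$ dominates $S_Q$ in the convex order. By Wald's identity, $\kappa\ge I_Q/I_P$.

**Theorem 2.2.** *Let $D=1$ and $\alpha\le d/2$. For either class, $R(P,Q)\ge\kappa(\theta)$ at every interior point $\theta$ of $K$. If $I_P(\theta)=I_Q(\theta)$, the score $S_Q$ has no atom at zero, and $S_P$ and $S_Q$ have different laws, then $\kappa(\theta)>1$.*

Each proof uses one fixed design. The bounds therefore remain valid if the simulator is told the procedure.

## 3. Method of sharp-optimal simulation

Our main result is that the first bound is attained when $\alpha>d/2$.

**Theorem 3.1.** *Let $\alpha>d/2$. Choose $s\in(0,1]$ with $s<\alpha-d/2$, and put $\delta=s/[2d(d+5)]$. For either class there is a constant $C$ such that*

$$\Delta(P,N;Q,n)\le \frac{Cn^{1-\delta}}{N-c^*n},\qquad c^*n<N\le(c^*+1)n. \tag{3.1}$$

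*In particular, $R(P,Q)=c^*$.*

The simulator keeps small stocks of $Q$-responses at the points of a grid. It refines the grid where requests accumulate. A stock of $k$ responses is made from about $c^*k$ observations by coupling the two scores at a pilot estimate.

This coupling is far too inaccurate to be repeated $n/k$ times. With probability $k^{-1/2}$, however, the simulator runs a different routine, whose output law cancels the error. The routine costs $O(k)$ observations, so its contribution to the budget is negligible. A second correction of the same kind moves a response from a grid point to the requested point.

To obtain a Gaussian model, let $\Gamma:\Theta\to\mathbb R^{D'}$ be a smooth embedding whose Jacobian satisfies $\dot\Gamma^T\dot\Gamma=I_P$. For $D=1$, take a primitive of $I_P^{1/2}$. In general $\Gamma$ exists because every smooth Riemannian manifold embeds isometrically in a Euclidean space [Nash (1956)]. Let $G$ be the model

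$$Z_t=\Gamma(f(X_t))+\xi_t, \tag{3.2}$$

where the $\xi_t$ are independent standard normal vectors. It satisfies R1 and R2, and $I_G=I_P$.

**Corollary 3.1.** *For either class with $\alpha>d/2$, and $N=n+\lceil n^{1-\delta/2}\rceil$,*

$$\Delta(P,N;G,n)+\Delta(G,N;P,n)\le Cn^{-\delta/2}.$$

*If $D=1$, $\alpha\le d/2$, and the score of $P$ is not normal at some interior point of $K$, then $R(P,G)>1$.*

For smoother classes no additional observations are needed.

**Theorem 3.2.** *For either class, if $c^*\le1$ and $\alpha\ge d^2(d+5)$, then $\Delta(P,n;Q,n)\to0$. In particular, for such $\alpha$ the models $P$ and $G$ simulate each other with equal sample sizes.*

## 4. Regression with a rough response function

Below the threshold $d/2$, simulation is still possible at a constant cost.

**Theorem 4.1.** *For the Hölder class with any $\alpha>0$, $R(P,Q)<\infty$.*

Consequently, over a Hölder class, polynomial and logarithmic rates of convergence in probability for sequential problems do not depend on the family. The next theorem identifies the constant in a second range of smoothness.

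**Theorem 4.2.** *Let $D=1$, $d/4<\alpha\le d/2$ and $K=[\theta-\rho,\theta+\rho]$. For the Hölder class,*

$$\lim_{\rho\to0}R(P,Q)=\kappa(\theta).$$

Thus the local exchange rate depends only on the variances of the two scores when $\alpha>d/2$. At $\alpha=d/2$ it begins to depend on their full distributions.

## 5. Examples

In Cases 1–3 we assume $\alpha>d/2$.

*Case 1 (Location and scale families).* Suppose that the errors have a logistic, Student or Cauchy law with information $I$. By Corollary 3.1, they may be replaced in any sequential experiment by normal errors with variance $1/I$. For a normal or gamma scale family, $\Gamma(\theta)$ is a multiple of $\log\theta$.

*Case 2 (Counts, mixtures and censoring).* For Poisson responses, $\Gamma(\theta)=2\sqrt\theta$. For binary responses, $\Gamma(\theta)=2\arcsin\sqrt\theta$. Conditions R1 and R2 also hold for mixtures of two distinct known densities with weight $\theta\in(0,1)$, and for normal responses censored at a fixed point.

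*Case 3 (Location–scale families).* Let $f=(\mu,\sigma)$. The normal and Cauchy information matrices are $\sigma^{-2}\mathrm{diag}(1,2)$ and $\sigma^{-2}\mathrm{diag}(1/2,1/2)$. One normal response therefore costs four Cauchy responses. One Cauchy response costs half a normal response.

*Case 4 (Rough binary regression).* Let $P$ be binary, $Q=G$ and $\theta=1/2$. After scaling, $T_m$ is a simple random walk and $S_Q$ is standard normal. Apply the convex order to the piecewise linear interpolant of $x^2$ at the integers. This gives $E\tau\ge1+E\{U(1-U)\}$, where $U$ is the fractional part of $S_Q$.

Equality is attained by embedding in the walk the unbiased random rounding of $S_Q$. Hence

$$\kappa(1/2)=\frac76-\sum_{j\ge1}\frac{e^{-2\pi^2j^2}}{\pi^2j^2}.$$

For Hölder classes, the local price of a Gaussian response jumps from $1$ to almost exactly $7/6$ binary responses when $\alpha$ falls to $d/2$.

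*Case 5 (Design of experiments).* Let $d=D=1$, let $\alpha$ be a positive integer, and let $f_0$ be continuous with values in the interior of $K$. Fix $\rho>0$. Let $\mathcal E$ consist of the functions $f_0+g$ with values in $K$, where $g$ is periodic, $\|g\|_\infty\le\rho$ and $\int[g^2+(g^{(\alpha)})^2]\le L$. Put

$$\gamma=\frac{\alpha}{2\alpha+1},\qquad \sigma=\int_0^1I_P^{-1/2}(f_0(x))\,dx,\qquad \Pi_\alpha=\Bigl(\frac{\alpha}{\pi(\alpha+1)}\Bigr)^{2\gamma}(2\alpha+1)^{1-2\gamma}.$$

**Proposition 5.1.** *For any sequential designs and estimators based on $n$ observations,*

$$\liminf_{n\to\infty}n^{2\gamma}\sup_{f\in\mathcal E}E_f\int_0^1(\hat f-f)^2\ge\Pi_\alpha L^{1-2\gamma}\sigma^{4\gamma}.$$

The right side is Efromovich's sharp constant for the design density proportional to $I_P^{-1/2}(f_0)$. His question therefore has an affirmative answer for the ellipsoid. This extension of Golubev's result does not need simulation; we derive it from the van Trees inequality, as in Gill and Levit (1995).

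## 6. Extensions

*Equal sample sizes.* The smoothness bound in Theorem 3.2 has not been optimized. We do not know whether the additional $o(n)$ observations can be avoided for every $\alpha>d/2$.

*Very rough functions.* For a scalar parameter and Hölder classes with $\alpha\le d/4$, we have shown only that the exchange rate is finite and at least $\kappa$. The proof of Theorem 4.2 discards a quadratic term that is no longer negligible in this range.

*Restricted designs.* The simulator is sequential even when the procedure is not, and it chooses its own points. The theorems therefore do not compare experiments with a prescribed design or number of stages. Nor do they preserve the cumulative regret of the points actually sampled.

## 7. Proofs

Fix an integer $J\ge3$, to be chosen in each proof. Sums over multi-indices run over $1\le|\nu|\le J$. Constants $C$ may depend on $J$, the families and the class. For random variables, $O(b)$ means a bound $C_mb$ in every $L_m$, unless a norm is specified. A *sign* is a random variable with values $\pm1$.

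We often replace a subroutine that is called at most $n$ times. If each conditional output law changes by at most $\varepsilon$ in total variation, the transcript law changes by at most $n\varepsilon$. If the conditional Kullback–Leibler divergences sum to at most $\varepsilon$, it changes by at most $\sqrt\varepsilon$. By R1, on compact sets,

$$\mathrm{KL}(Q_\theta,Q_{\theta'})\le C|\theta-\theta'|^2. \tag{7.1}$$

Consider $k$ iid observations with total score $S$ at $\hat\theta$. Let $h_\nu$ be the Taylor coefficient of $u^\nu$ in $dP^k_{\hat\theta+u}/dP^k_{\hat\theta}$. Let $H_\nu(S;V)$ be the corresponding coefficient in $\exp(u^TS-u^TVu/2)$.

Subtract $u^TS-ku^TI_P(\hat\theta)u/2$ from the log-likelihood ratio. The remainder has coefficients $O(\sqrt k)$ of order two and $O(k)$ of higher order. Exponentiation gives, under $P^k_{\hat\theta}$,

$$h_\nu=H_\nu(S;kI_P(\hat\theta))+O(k^{(|\nu|-1)/2})=O(k^{|\nu|/2}). \tag{7.2}$$

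This is uniform on compact sets. Taylor's formula with integral remainder then gives $Eh_\nu=0$ and, in variation norm,

$$\Bigl\|P^k_{\hat\theta+u}-\Bigl(1+\sum u^\nu h_\nu\Bigr)P^k_{\hat\theta}\Bigr\|\le C(\sqrt k\,|u|)^{J+1}. \tag{7.3}$$

The same statements hold for $Q$. We write $g_\nu$ for the coefficients of one $Q$-observation.

We also need a pilot. Truncate the one-observation score at $\hat\theta$ at a sufficiently large fixed level. This gives a bounded statistic $\mathsf T_{\hat\theta}$, and the Jacobian of $\theta\mapsto E_\theta\mathsf T_{\hat\theta}$ at $\hat\theta$ is at least $I_P(\hat\theta)/2$.

Finitely many such statistics separate, at a linear rate, all pairs near the diagonal of $K\times K$. By R2 and compactness, finitely many indicators separate the remaining pairs. Hence some bounded vector statistic $\mathsf T$ satisfies $|E_\theta\mathsf T-E_{\theta'}\mathsf T|\ge|\theta-\theta'|/C$ on $K$. For given $t>0$, match its sample mean over a sufficiently fine finite net of $K$. By Hoeffding's inequality, $M$ observations give a finite-valued pilot with

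$$P_\theta(|\hat\theta-\theta|>t)\le Ce^{-Mt^2/C},\qquad\theta\in K. \tag{7.4}$$

In the first two lemmas, $\hat\theta\in K$ and a bounded number of points $x_i$ are given. The vector $u=(f(x_i)-\hat\theta)_i$ is unknown. The algorithms take a random number $\tau$ of $P$-observations at these points.

**Lemma 7.1.** *Let $F(u)=\sum a_\nu u^\nu$, where $|a_\nu|\le\Lambda^{|\nu|}$ and $\Lambda\ge1$. There is an algorithm that returns a sign $\xi$ with*

$$|E\xi-F(u)|\le C(\Lambda|u|)^{J+1},\qquad E\tau\le C\Lambda^2,\qquad E\tau^2\le C\Lambda^4.$$

*Proof.* Center $\mathsf T_{\hat\theta}$ under $P_{\hat\theta}$ and scale it into $[-1/2,1/2]^D$. Let $\mu(\theta)$ be its mean. One observation at $x_i$ yields a sign with mean $\mu_l(f(x_i))$, for any chosen coordinate $l$.

Add independent copies of this sign until the sum reaches $\pm A$, where $A$ is a positive integer. By the gambler's ruin formula, the sign of the final sum has mean

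$$w_{il}=\tanh\bigl(A\operatorname{artanh}\mu_l(f(x_i))\bigr).$$

The mean exit time is at most $4A^2$ from every starting point and for every bias. Its second moment is therefore at most $CA^4$.

Regard $w$ as a function of $v=Au$. It vanishes at zero, and its Jacobian there has a bounded inverse. Its derivatives of each order are bounded on a fixed ball. These bounds are uniform in $A\ge1$ and $\hat\theta\in K$. Hence $v=\Psi(w)$ on a fixed neighborhood of zero, where $\Psi$ has uniformly bounded derivatives.

For $A\ge\Lambda$, the derivatives of $F(\Psi(w)/A)$ up to order $J+1$ are at most $C\Lambda/A$. Take $A=\lceil C_0\Lambda\rceil$, with $C_0$ so large that its Taylor polynomial $\sum b_\nu w^\nu$ satisfies $\sum|b_\nu|\le1$.

Choose $\nu$ with probability $|b_\nu|$. Return $\operatorname{sgn}(b_\nu)$ times a product of independent exit signs with mean $w^\nu$. With the remaining probability, return a fair sign. The output has mean $\sum b_\nu w^\nu$.

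Taylor's formula gives the error bound when $A|u|$ is below a fixed constant. Otherwise $1+|F(u)|\le C(\Lambda|u|)^{J+1}$, and the bound is immediate. □

**Lemma 7.2.** *Let $Q_0$ be a known law and let the functions $h_\nu$ have $Q_0$-mean zero. Put $\Lambda(z)=1+\sum|h_\nu(z)|^{1/|\nu|}$. There is an algorithm whose output law is within $C|u|^{J+1}E\Lambda^{J+1}$ of the signed measure $(1+\sum u^\nu h_\nu)Q_0$ in variation norm. It satisfies $E\tau\le CE\Lambda^2$ and $E\tau^2\le CE\Lambda^4$.*

*Proof.* Draw $z,z'$ independently from $Q_0$. Apply Lemma 7.1 to

$$F(u)=\sum u^\nu[h_\nu(z)-h_\nu(z')],$$

with $\Lambda(z)+\Lambda(z')$ in place of $\Lambda$. Return $z$ if $\xi=1$ and $z'$ otherwise. For $|\varphi|\le1$, the mean of $\varphi$ at the output is

$$E\varphi(z)+\tfrac12E\{\xi[\varphi(z)-\varphi(z')]\}.$$

Replacing $\xi$ by $F(u)$ gives $E\{\varphi(1+\sum u^\nu h_\nu)\}$. Lemma 7.1 bounds the error and the cost. □

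**Lemma 7.3.** *Let $u=f(x)-\hat\theta$. There is an algorithm whose output law is within $C(\sqrt k|u|)^{J+1}$ of $Q^k_{f(x)}$. It takes at most $\lceil c^*k\rceil+\tau$ observations at $x$, where $E\tau\le C\sqrt k$.*

*Proof.* We use the Wasserstein central limit theorem of Bonis (2020). It concerns a sum of $k$ iid centered vectors with identity covariance and a finite moment of order $m+2$, where $m\ge2$. The $W_m$ distance from this sum to $N(0,k\,\mathrm{Id})$ is bounded in terms of $m$, the dimension and that moment.

Put $k'=\lceil c^*k\rceil$, and evaluate informations at $\hat\theta$. The matrix $k'I_P-kI_Q$ is nonnegative definite. Let $z\sim Q^k_{\hat\theta}$, and let $V\sim N(0,k'I_P-kI_Q)$ be independent of $z$. By the cited theorem and the triangle inequality, we can couple $(z,V)$ with $y\sim P^{k'}_{\hat\theta}$ so that the total scores satisfy

$$\|S^P(y)-S^Q(z)-V\|_{2J+2}\le C.$$

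The generating function of $H_\nu$ gives

$$E\{H_\nu(S^Q+V;k'I_P)\mid z\}=H_\nu(S^Q;kI_Q).$$

Set $\tilde h_\nu(z)=E\{h^P_\nu(y)\mid z\}$. By (7.2), the mean value theorem and Hölder's inequality,

$$\|\tilde h_\nu-h^Q_\nu\|_{J+1}\le Ck^{(|\nu|-1)/2}. \tag{7.5}$$

Let $\eta=k^{-1/2}$. With probability $1-\eta$, take $k'$ observations $y$ and draw $z$ from its conditional law in the coupling. By (7.3), this output has law $(1+\sum u^\nu\tilde h_\nu)Q^k_{\hat\theta}$, up to the stated error.

With probability $\eta$, apply Lemma 7.2 with $Q_0=Q^k_{\hat\theta}$ and

$$h_\nu=\tilde h_\nu+(h^Q_\nu-\tilde h_\nu)/\eta.$$

By (7.2) and (7.5), $\|\Lambda\|_{J+1}\le C\sqrt k$. This branch therefore contributes at most $C\eta k$ to the mean cost.

Finally, $(1-\eta)\tilde h_\nu+\eta h_\nu=h^Q_\nu$. Applying (7.3) to $Q$ completes the proof. □

**Proof of Theorem 3.1.** We may assume that $n$ is large. Let $e(f,B)$ be the uniform distance on a cube $B$ from $f$ to the polynomials of degree at most $r=\lfloor\alpha\rfloor$. For both classes,

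$$|f(x)-f(x')|\le C|x-x'|^s,\qquad \sum_{B\text{ dyadic of side }2^{-j}}e(f,B)^2\le C2^{-2sj}. \tag{7.6}$$

For $\mathcal H$ this follows from Taylor's formula. For $\mathcal W$, use the Sobolev embedding and the Bramble–Hilbert bound $e(f,B)\le C2^{-j(\alpha-d/2)}|f|_{W_2^\alpha(B)}$. The squared local seminorms sum to at most $L^2$.

Put $a=\lceil n^\delta\rceil$ and $k=a^2$, and take $J\ge1/\delta$. Begin with the dyadic partition of side $h\asymp n^{-1/(2d)}$. It has $O(\sqrt n)$ cubes, and

$$h^s\le Ca^{-d-5},\qquad \sqrt n\le Cna^{-d-5}. \tag{7.7}$$

*Construction.* At the center of each initial cube, compute a pilot from $a^5$ observations. By (7.4), (7.6) and (7.7), outside an event of probability $C\sqrt n\,e^{-a/C}$, every pilot is within $Ca^{-2}$ of $f$ throughout its cube.

When a cube has received $a^{d+3}$ requests, replace it by its $2^d$ children. They inherit its pilot $\hat\theta$.

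Divide each current cube $B$ into $a^d$ congruent subcubes. Attach an initially empty stock to the center of each subcube. Also fix interpolation nodes $x_1,\dots,x_m$ in $B$ for polynomials of degree at most $r$, by scaling one fixed set of nodes. Let $L_i$ be the Lagrange polynomials.

For a request $x\in B$, let $x_0$ be the center of its subcube. Put

$$\lambda_i=L_i(x)-L_i(x_0),\qquad u_i=f(x_i)-\hat\theta,\qquad \theta^*=f(x_0)+\sum_{i=1}^m\lambda_if(x_i).$$

Then $|\lambda_i|\le C/a$ and $\sum\lambda_i=0$. Since interpolation reproduces polynomials,

$$\theta^*-\hat\theta=u_0+\sum\lambda_iu_i,\qquad |\theta^*-f(x)|\le Ce(f,B). \tag{7.8}$$

With probability $1-1/a$, answer with the next unused item in the stock at $x_0$. If the stock is empty, first refill it with $k$ items by Lemma 7.3.

With probability $1/a$, answer by Lemma 7.2, using $Q_0=Q_{\hat\theta}$ and the polynomial

$$\sum_\nu g_\nu(z)\Bigl\{a\Bigl(u_0+\sum_i\lambda_iu_i\Bigr)^\nu-(a-1)u_0^\nu\Bigr\}. \tag{7.9}$$

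Its coefficients in $(u_0,\dots,u_m)$ are $O(1)$, because $a|\lambda_i|\le C$. Each such answer therefore has bounded mean cost.

*Error.* Condition on accurate pilots. Replace every refill by $k$ independent draws from $Q_{f(x_0)}$. By Lemma 7.3, this changes the transcript law by at most $Cna^{-J-1}\le C/a$.

Items are never inspected before use. Given the past, the next item now has law $Q_{f(x_0)}$. By (7.3), (7.8) and (7.9), the conditional law of the answer is within $Ca^{-2J-2}$ of $Q_{\theta^*}$. Replacing it by $Q_{\theta^*}$ costs at most another $C/a$ in total.

Each dyadic cube serves at most $a^{d+3}$ requests. Along every sequence of requests, (7.6)–(7.8) therefore give

$$\sum_{t\le n}|\theta^*_t-f(X_t)|^2\le Ca^{d+3}\sum_{j:\,2^{-j}\le h}2^{-2sj}\le Ca^{-2}.$$

By (7.1), the transcript is now within $C/a$ of the true one.

*Cost.* At most $C\sqrt n+2^dn/a^{d+3}\le Cn/a^{d+3}$ cubes are ever created. There are thus at most $Cn/a^3$ stocks, and at most $n/a^2+Cn/a^3$ refills.

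Each refill costs at most $c^*a^2+1$ observations, plus a term with conditional mean at most $Ca$. The pilots cost $C\sqrt n\,a^5\le Cn/a$. The answers based on (7.9) have mean total cost at most $Cn/a$.

The total is therefore at most $c^*n+U$, where $U\ge0$ and $EU\le Cn/a$. Stop sampling when $N$ observations have been used, and answer arbitrarily if more are needed. By Markov's inequality, this adds at most $Cn/[a(N-c^*n)]$ to the error. This proves (3.1), and Theorem 2.1 gives $R(P,Q)=c^*$. □

Corollary 3.1 follows from Theorems 3.1 and 2.2.

**Proof of Theorem 3.2.** We first simulate $Q$ from slightly fewer $Q$-observations. This is a sequential form of sample amplification [Axelrod, Garg, Sharan and Valiant (2020)], based on the mixture bound of Yang and Barron (1999).

The class has a uniform $\eta$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le C\eta^{-d/\alpha}$. This is classical for $\mathcal H$; see Birman and Solomyak (1967) for $\mathcal W$. Let $\bar Q_t$ be the predictive law at $X_t$ under the uniform prior on $\mathcal N$, computed from all previous answers.

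With probability $\varepsilon$, answer from $\bar Q_t$. Otherwise take a real observation. By convexity and the chain rule, the divergence from the true transcript law to the simulated law is at most

$$\varepsilon\sum_{t\le n}E_f\,\mathrm{KL}(Q_{f(X_t)},\bar Q_t)\le\varepsilon\bigl(\log|\mathcal N|+Cn\eta^2\bigr)\le C\varepsilon n^{d/(2\alpha+d)},$$

where $\eta=n^{-\alpha/(2\alpha+d)}$. Except with probability $e^{-n\varepsilon/8}$, at most $n'=\lceil(1-\varepsilon/2)n\rceil$ observations are used. We impose this cap.

Now supply these $n'$ observations from $n$ observations of $P$, using Theorem 3.1 with $s=1$. The additional error is at most $Cn^{-\delta}/\varepsilon$. The assumption on $\alpha$ gives $d/(2\alpha+d)<\delta$. All errors vanish if $n^{-\delta}\ll\varepsilon\ll n^{-d/(2\alpha+d)}$. □

**Proof of Theorem 2.1.** Suppose that $\Delta(P,\lfloor cn\rfloor;Q,n)\to0$. Take the constant functions $\theta$ and $\theta'=\theta+v/\sqrt n$, with $\theta$ interior to $K$. Responses are then iid, whatever the design. Hence

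$$\mathrm{TV}(Q^n_\theta,Q^n_{\theta'})\le\mathrm{TV}\bigl(P^{\lfloor cn\rfloor}_\theta,P^{\lfloor cn\rfloor}_{\theta'}\bigr)+o(1).$$

Local asymptotic normality gives $v^TI_Q(\theta)v\le c\,v^TI_P(\theta)v$. By continuity, $c\ge c^*$. □

**Proof of Theorem 2.2.** We begin with a standard compactness fact. Suppose that $\limsup E\tau_n\le c$. Then, along a subsequence, there is a randomized stopping time $\tau$ with

$$E\tau\le c,\qquad E(T_{\tau_n}-t)_+\to E(T_\tau-t)_+\quad\text{for all }t. \tag{7.10}$$

To see this, take weak-* limits of $P(\tau_n=m\mid Y_1,\dots,Y_m)$ for each $m$. They sum to one by tightness, and so define $\tau$. By Wald's identity and the Cauchy–Schwarz inequality, the event $\{\tau_n>M\}$ contributes $O(M^{-1/2})$ to the second expectation, uniformly in $n$. This proves (7.10).

Suppose that $\Delta(P,N;Q,n)\to0$, where $N=\lfloor cn\rfloor$. Let $n$ run through the $d$th powers, and divide $[0,1]^d$ into $n$ equal cubes. Let $\chi_i$ be a scaled smooth bump supported in cube $i$, with $0\le\chi_i\le1$ and value one at the center. For independent fair signs $\omega_i$, put

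$$f=\theta+vn^{-1/2}\sum_i\omega_i\chi_i.$$

Since $\alpha\le d/2$, these functions belong to $\mathcal F$ for $0\le v\le v_0$, with $v_0>0$ independent of $n$. Consider the procedure that requests one answer $Z_i$ at each center.

Fix $\varphi$ with $|\varphi|\le1$. Put $W=n^{-1/2}\sum\omega_i\varphi(Z_i)$, and let $W_M$ be its truncation to $[-M,M]$. The simulated and true expectations of $W_M$ differ by $o(1)$, uniformly in $v$.

Both expectations have second derivatives in $v$ bounded by $CM$. Indeed, in either model the score for $v$ has bounded variance, and the second log-likelihood derivative is bounded in $L_1$. Their first derivatives at zero therefore also differ by $o(1)$.

At $v=0$ the simulator's score is $n^{-1/2}\sum\omega_iT^{(i)}$. Here $T^{(i)}$ is the sum of $\chi_i(x)S_P(y)$ over its observations $(x,y)$. The signs $\omega_i$ are then independent of the data, so $EW^4\le3$. Replacing $W_M$ by $W$ in the formula for either derivative costs $O(1/M)$. Averaging over the signs and letting $M\to\infty$, we obtain

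$$\frac1n\sum_iE_0\{\varphi(Z_i)T^{(i)}\}\to E_\theta\{\varphi S_Q\},\qquad \frac1n\sum_iE_0\varphi(Z_i)\to E_\theta\varphi. \tag{7.11}$$

The second limit follows directly from convergence in total variation.

Choose $i$ uniformly and run the simulator at $v=0$. Before each observation at $x$, mark it with probability $\chi_i(x)$, without telling the simulator. Supply the marked responses successively from $Y_1,Y_2,\dots$, and the others from an independent source.

The number $\tau_n$ of marked observations is a randomized stopping time with $E\tau_n\le c$. Given $i$ and everything seen or produced by the simulator, $T_{\tau_n}$ has mean $T^{(i)}$. Taking $\varphi=1(S_Q>t)$ in (7.11) gives

$$E(T_{\tau_n}-t)_+\ge E\{(T_{\tau_n}-t)\varphi(Z_i)\}\to E_\theta(S_Q-t)_+.$$

By (7.10), $\kappa(\theta)\le c$.

For the last assertion, suppose that $I_P(\theta)=I_Q(\theta)$ and $\kappa(\theta)=1$. By (7.10), the infimum in (2.2) is attained. Then $T_\tau$ dominates $S_Q$ in the convex order and has the same variance, so their laws agree. If $S_Q$ has no atom at zero, then $\tau\ge1$ almost surely. Hence $\tau=1$, and the two scores have the same law. □

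**Proof of Theorem 4.1.** Use dyadic cubes of side comparable to $n^{-1/(2d)}$. Compute a pilot at each center from $\lceil n^{1/4}\rceil$ observations. The cost is $O(n^{3/4})$. By (7.4), with probability tending to one, $u=f(x)-\hat\theta$ satisfies

$$\sup_x|u|\le Cn^{-b},\qquad b=\min\{1/10,\ (\alpha\wedge1)/(2d)\}. \tag{7.12}$$

Answer each request by Lemma 7.2, sampling at the requested point, with $Q_0=Q_{\hat\theta}$ and $h_\nu=g_\nu$. The total error is at most $Cn^{1-b(J+1)}+o(1)$, which vanishes for large $J$.

The conditional first and second moments of the cost per answer are bounded. By Chebyshev's inequality for martingales, the total cost is at most $Cn$ with probability tending to one. We impose this cap. □

**Proof of Theorem 4.2.** Theorem 2.2 gives the lower bound. Together with Theorem 4.1, it shows that $\kappa=\kappa(\theta)$ is finite. For the upper bound, fix a small $\varepsilon>0$, use the pilots in (7.12), and take $J\ge4/b$.

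*Step 1: matching the first derivative.* Choose $\tau$ feasible in (2.2) with $E\tau\le\kappa+\varepsilon$. Convex order is equivalent to the existence of a martingale coupling [Strassen (1965)]. We can therefore generate $Z\sim Q_\theta$ from the stopped data so that $E(T_\tau|Z)=S_Q(Z)$.

Choose $M$ with $\|T_\tau-T_{\tau\wedge M}\|_2\le\varepsilon$. Stop at $\tau\wedge M$, and generate $Z$ from its conditional law given the data then available. When the pilot is $\hat\theta$, follow this by a maximal coupling that makes the output law under $\hat\theta$ exactly $Q_{\hat\theta}$.

By (7.3), the output law under $\hat\theta+u$ is

$$\Bigl(1+\sum_{j=1}^Ju^j\tilde h_j\Bigr)Q_{\hat\theta}$$

up to $C_M|u|^{J+1}$. Every moment of $\tilde h_j$ is bounded by a constant depending on $M$. At $\hat\theta=\theta$ we have $\tilde h_1=E(T_{\tau\wedge M}|Z)$, so $\|\tilde h_1-g_1\|_2\le\varepsilon$.

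As $\hat\theta\to\theta$, the measures $Q_{\hat\theta}$ and $(\tilde h_1-g_1)Q_{\hat\theta}$ converge in variation. Fourth moments stay bounded, so the $L_2$ norms converge. For small $\rho$, uniformly on $K$, the routine therefore has mean cost at most $\kappa+2\varepsilon$ and satisfies

$$\|\tilde h_1-g_1\|_2\le2\varepsilon. \tag{7.13}$$

Put $h_j=[g_j-(1-2\varepsilon)\tilde h_j]/\varepsilon$. Use the routine with probability $1-2\varepsilon$. With probability $\varepsilon$ each, we aim to sample from

$$(1+uh_1)Q_{\hat\theta}\qquad\text{and}\qquad\Bigl(1+\sum_{j=2}^Ju^jh_j\Bigr)Q_{\hat\theta}. \tag{7.14}$$

The resulting mixture is $Q_{\hat\theta+u}$, up to $C_\varepsilon|u|^{J+1}=o(1/n)$.

By (7.13), $\|h_1\|_2$ is bounded independently of $\varepsilon$. Lemma 7.2 thus handles the first measure in (7.14), adding at most $C\varepsilon$ to the mean cost per request. It remains to handle the second at a total mean cost of $o(n)$.

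*Step 2: a cheap source of quadratic signs.* Put $A=\lceil n^\beta\rceil$, with $0<\beta\le b/2$. Refine the pilot partition into dyadic cubes of side $h$, where $h^d\asymp A^3/n$. Since $\alpha>d/4$, we can take $\beta$ so small that

$$nA^4h^{4\alpha}\to0. \tag{7.15}$$

In each cube use interpolation nodes as before, and write $u_i=f(x_i)-\hat\theta$. At a requested point $x$, put $\zeta=u-\sum L_i(x)u_i$. Then $|\zeta|\le Ch^\alpha$ and

$$u^2-\zeta^2=\sum_{i,l}L_i(x)L_l(x)u_iu_l+2\sum_iL_i(x)u_i\zeta. \tag{7.16}$$

Each use of Lemmas 7.1 and 7.2 below has error $O((An^{-b})^{J+1})=o(1/n)$. There are $O(n)$ such uses, so we may treat them as exact.

Signs with mean $Au_iu_l$ are made in batches of $k=A^2$ and stored. Relative to $k$ fair signs, their joint density is $\prod_{t\le k}(1+Au_iu_lz_t)$. The coefficient of $(u_iu_l)^j$ is $O((A\sqrt k)^j)=O(A^{2j})$. Its $L_2$ norm is at most $A^{2j}$, so the terms of degree above $J$ are within the error just allowed. Lemma 7.2 applies with $\Lambda=O(A)$, and a batch has mean cost at most $CA^2$.

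For the terms $Au_i\zeta$, use Lemma 7.1 to make one hidden sign $\xi$ with mean $Au_i$. This has mean cost at most $CA^2$. At each call, return $\xi$ times a fresh sign with mean $\zeta$, which has bounded mean cost. Replace $\xi$ after $A^2$ calls.

Each output multiplies the posterior odds of $\xi$ by $1+O(h^\alpha)$. Given the history of outputs, the mean of $\xi$ therefore stays within $CA^2h^\alpha$ of $Au_i$. The next output has mean within $CA^2h^{2\alpha}$ of $Au_i\zeta$.

Both means are close to zero. Replacing the output by a fresh sign with mean $Au_i\zeta$ thus has conditional divergence at most $CA^4h^{4\alpha}$. By (7.15), all these replacements together have vanishing effect.

Now choose a term of (7.16) with probability $c_0$ times the absolute value of its coefficient, where $c_0>0$ is a small constant. Return the corresponding sign, multiplied by the sign of the coefficient. Otherwise return a fair sign. The result has mean $c_0A(u^2-\zeta^2)$. Replacing this mean by $c_0Au^2$ has divergence at most $CA^2h^{4\alpha}$, which is again negligible.

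We thus have a source of signs with mean $c_0Au^2$. Its mean cost is at most $C$ per call, plus $CA^2$ per cube for unused stocks and hidden signs. The latter costs total $O(n/A)$.

*Step 3: the higher derivatives.* To sample from the second measure in (7.14), draw $z,z'$ as in Lemma 7.2. We need a sign with mean $\sum_{j\ge2}a_ju^j$, where $a_j=h_j(z)-h_j(z')$.

Choose $j$ with probability $|a_j|/(c_0A)$. Multiply $\operatorname{sgn}(a_j)$ by a sign from Step 2 and by $j-2$ independent signs with mean $u$. With the remaining probability, use a fair sign.

If $\sum|a_j|>c_0A$, use a fair sign instead. All moments of the $a_j$ are bounded, so this exception causes an error of $o(1/n)$.

The source is called $O(n/A)$ times on average, with a constant depending on $\varepsilon$. The total mean cost of this branch is therefore $o(n)$. Apply Markov's inequality to this cost, and Chebyshev's inequality to the other two branches. With probability tending to one, the simulator uses at most $(\kappa+C\varepsilon)n$ observations, where $C$ does not depend on $\varepsilon$. Imposing this cap and letting $\varepsilon\to0$ proves the theorem. □

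**Proof of Proposition 5.1.** We may clip the estimator to $K$. Fix a small $\varepsilon>0$. Choose a smooth periodic function $a>0$ such that $a^4I_P(f_0)<1$ and $A=\int a^2$ is as close to $\sigma$ as desired.

Index the nonconstant trigonometric basis functions $\varphi_j$ by $j\ne0$, with frequency $|j|$. Put

$$w_j=(1-|j/W|^\alpha)_+,\qquad s_j^2=\frac An\,\frac{w_j}{1-w_j}.$$

Choose $W$ so that $A\sum(2\pi j)^{2\alpha}s_j^2=(1-\varepsilon)L$. Riemann sums give $W\asymp n^{1/(2\alpha+1)}$ and

$$\frac{A^2}{n}\sum w_j\sim\Pi_\alpha[(1-\varepsilon)L]^{1-2\gamma}(A^2/n)^{2\gamma}. \tag{7.17}$$

Take the prior $f=f_0+aU$, where $U=\sum s_j\xi_j\varphi_j$. The $\xi_j$ are iid with a smooth compactly supported density, mean zero, variance one and Fisher information at most $1+\varepsilon$.

Uniformly on the support of the prior, $\|U\|_\infty\to0$ and $\|U^{(\alpha-1)}\|_2\to0$. The quadratic form $\|aU^{(\alpha)}\|_2^2$ has mean $(1-\varepsilon)L$, dimension $O(W)$ and operator norm $O(1/W)$. By the Hanson–Wright inequality, $f\in\mathcal E$ except with probability $2e^{-W/C}$. It therefore suffices to bound the Bayes risk.

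For $w_j>0$, let $V_j$ be the derivative of the joint log density of the data and coefficients with respect to $s_j\xi_j$. Put $\psi=a\sum w_jV_j\varphi_j$. Integration by parts gives

$$E\langle\hat f-f,\psi\rangle=A\sum w_j.$$

The prior score and the successive observation scores are mutually orthogonal. The prior contributes at most $(1+\varepsilon)n\sum w_j(1-w_j)$ to $E\|\psi\|_2^2$. The $t$th observation contributes

$$E\Bigl\{I_P(f(X_t))\,a^2(X_t)\int a^2(x)\,k_W^2(x-X_t)\,dx\Bigr\},\qquad k_W(x)=\sum w_j\cos(2\pi jx).$$

Here $\int k_W^2=\sum w_j^2\asymp W$. Summation by parts shows that $k_W$ is bounded away from the integers, uniformly in $W$. Thus $k_W^2/\int k_W^2$ is an approximate identity. For large $n$, the displayed contribution is at most $\sum w_j^2$, however $X_t$ was chosen.

It follows that $E\|\psi\|_2^2\le(1+\varepsilon)n\sum w_j$. By the Cauchy–Schwarz inequality,

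$$E\|\hat f-f\|_2^2\ge\frac{A^2\sum w_j}{(1+\varepsilon)n}.$$

Apply (7.17), then let $\varepsilon\to0$ and $A\to\sigma$. □
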